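\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\hm}{\widehat\mu}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\centerline{Statistics}
\bigskip
\begin{center}
{\LARGE Rates of Gaussian approximation for a trend\\[2mm] estimated from functional data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip\hrule\medskip

{\small
\noindent{\bf Abstract}\smallskip

\noindent
Independent copies $X_1,\dots,X_n$ of a random process $X$ are observed with noise at $p$ fixed points. Linear smoothers of the trend $\mu=\E X$ are known to be asymptotically normal in $C([0,1])$ when the paths of $X$ have bounded variation or are H\"older continuous. We determine the worst-case speed of this Gaussian approximation in Wasserstein distance, up to a factor $\log^3 n$. If the $q$-variation norm of $X$ and the errors have a moment of order $s>2$ and the bandwidth satisfies $ph^2\ge1$, the rate is $n^{1/s-1/2}\min(n,1/h)^{(1/2-1/q-1/s)_+}$. Processes of uniformly bounded variation attain the Koml\'os--Major--Tusn\'ady rate $n^{-1/2}$, up to logarithms, on a cube of any dimension. The proof rests on a coupling whose error in each direction is bounded independently of the dimension. We also bound the coverage error of simultaneous confidence bands.
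\medskip

\noindent{\bf R\'esum\'e}\smallskip

\noindent
{\bf Vitesses d'approximation gaussienne pour une tendance estim\'ee sur des donn\'ees fonctionnelles.}
Nous d\'eterminons, \`a un facteur $\log^3 n$ pr\`es, la vitesse d'approximation gaussienne des lisseurs lin\'eaires de la moyenne d'un processus \`a $q$-variation finie. Pour les processus \`a variation uniform\'ement born\'ee, elle vaut $n^{-1/2}$ aux logarithmes pr\`es, en toute dimension. Nous majorons aussi l'erreur de couverture de bandes de confiance simultan\'ees.
}
\medskip\hrule

\section{Introduction}

When curves are recorded on a common grid, their population mean is usually estimated by smoothing, and inference proceeds by replacing the estimator with a Gaussian process. The standard model is
\begin{equation}\label{model}
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le p .
\end{equation}
Here the $X_i$ are independent copies of a process $X$ on $[0,1]$ with trend $\mu$ and covariance $R$, the $t_j$ are fixed, and the $\varepsilon_{ij}$ are centred errors.

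Degras \cite{D09} proved that $n^{1/2}(\hm-\mu)$ has a Gaussian limit in $C([0,1])$ in two cases: for Clark's estimator when $X$ has bounded variation, and for the local linear estimator when $X$ is H\"older continuous. Later work covers bivariate domains \cite{D11}, splines \cite{CYT}, and general linear smoothers under nearly minimal conditions on $p$ \cite{BHH}. These limit theorems do not say how far the law of the estimator is from a Gaussian law.

Quantitative results come from empirical process theory. For the paths $X(t)=\one\{U\le t\}$, the Hungarian construction \cite{KMT} gives the rate $n^{-1/2}\log n$, and $n^{-1/2}\log^2n$ holds for the uniform law on the square \cite{Tus}. Its extensions \cite{Mas,Rio} use the structure of a finite-dimensional sample space, and lose a power of $n$ for distribution functions in higher dimension. For a general process of uniformly bounded variation, the coupling in \cite{BM} gives $n^{-1/12}$ up to logarithms. The Euclidean couplings of \cite{Zhai,EMZ} have an error that grows as the square root of the dimension; inserted in the proof below, they would give $n^{-1/4}$. Approximations for suprema and rectangles \cite{CCK1,CCKK} depend only weakly on the dimension, but they concern special events and do not couple the paths.

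In this Note we obtain the rate $n^{-1/2}\log^3n$ for all such processes. More generally we find the optimal rate, up to logarithms, over a scale of assumptions that contains both cases of \cite{D09}. Section 2 states the upper and lower bounds and an extension to random fields. Section 3 treats confidence bands and Section 4 discusses what remains open. The proofs are in the Appendix.

\section{Gaussian approximation of nonparametric estimators}

We write $\|f\|_\infty$ for the sup-norm of a function and $\|\cdot\|_r$, $r<\infty$, for the $L^r$ norm of a random variable. For $q\ge1$ let
\[
\|f\|_{[q]}=\|f\|_\infty+\sup_{u_0<\dots<u_k}\Big(\sum_{l=1}^k|f(u_l)-f(u_{l-1})|^q\Big)^{1/q}.
\]
This norm is nonincreasing in $q$. We study linear estimators with bandwidth $h$,
\[
\hm(t)=\sum_{j=1}^p w_j(t)\overline Y_j,\qquad \overline Y_j=\frac1n\sum_{i=1}^nY_{ij},
\]
under the following assumptions. The design, the weights and the errors may depend on $n$.
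\begin{enumerate}
\item[(A.1)] The map $t\mapsto X(t)$ is continuous in $L^2$.
\item[(A.2)] For some finite $q\ge1$ and $s\ge2$, $\|X-\mu\|_{[q]}\le B$ almost surely, where $\|B\|_s<\infty$.
\item[(B.1)] The errors are centred and independent, and their array is independent of the curves. With $\sigma_r=\max_{i,j}\|\varepsilon_{ij}\|_r$, we have $\sigma_s<\infty$.
\item[(B.2)] $0<h\le1/4$, and every interval of length $h$ contains at most $C_0ph$ design points.
\item[(B.3)] $\sum_jw_j(t)=1$, $w_j(t)=0$ if $|t-t_j|>h$, and
\[
|w_j(t)|\le \frac{C_0}{ph},\qquad |w_j(t)-w_j(t')|\le \frac{C_0|t-t'|}{ph^2}.
\]
\end{enumerate}
The two path assumptions of \cite{D09} imply (A.2) with $s=2$: bounded variation gives $q=1$, and H\"older continuity of order $\beta\le1$ gives $q=1/\beta$. Conditions (B.2) and (B.3) are the usual ones, see \cite{BHH}. After $h$ is multiplied by a constant, both estimators of \cite{D09} satisfy them on a quasi-uniform design with $ph$ large.

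Let $\G(0,\Gamma)$ be a centred Gaussian process with covariance $\Gamma$, and let $R_n$ be the covariance of
\[
Z_n=n^{1/2}(\hm-\E\hm).
\]
Laws are compared in the Wasserstein distance $\W_r(Z,Z')=\inf(\E\|Z-Z'\|_\infty^r)^{1/r}$, the infimum being over all couplings. Put
\[
\delta_n=n^{1/s-1/2}\,\min(n,1/h)^{(1/2-1/q-1/s)_+}.
\]

\begin{theorem}\label{upper}
Assume (A.2) and (B.1)--(B.3), with $2<s_0\le s\le\log n$. Then
\begin{equation}\label{main}
\W_s\big(Z_n,\G(0,R_n)\big)\le C\|B\|_s\,\delta_n\log^3n
+C\,\frac{s^{1/2}\sigma_s\,n^{1/s-1/2}}{(ph^{1+2/s})^{1/2}}\,\log^2n ,
\end{equation}
where $C$ depends only on $q$, $s_0$ and $C_0$.
\end{theorem}

When $ph^2\ge1$, the second term is at most $Cs^{1/2}\sigma_s\delta_n\log^2n$. The factor $\delta_n$ cannot be improved, whatever the smoother and the bandwidth.

\begin{theorem}\label{lower}
Let $q\ge1$, $s\ge2$ and $n\ge1$, and assume (B.2) and (B.3). There is a centred process $X$ satisfying (A.1) and (A.2), with $\|B\|_s\le1$ and $|X(t)-X(t')|\le B|t-t'|^{1/q}$, such that for noiseless data
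\[
\W_1\big(Z_n,\G(0,R_n)\big)\ge\delta_n/200
\qquad\text{and}\qquad
\W_1\big(Z_n,\G(0,R)\big)\ge\delta_n/200 .
\]
\end{theorem}

Passing from $R_n$ to $R$ and from $\E\hm$ to $\mu$ adds the usual smoothing terms. Write $b_n=n^{1/2}\|\E\hm-\mu\|_\infty$. For the local linear estimator, $b_n=O(n^{1/2}h^2)$ if $\mu''$ is bounded.

\begin{corollary}\label{cor}
Assume (A.1), (A.2) and (B.1)--(B.3). Then $G=\G(0,R)$ has a continuous version.
\begin{enumerate}
\item[(i)] If $2<s_0\le s\le\log n$, then $\W_1(n^{1/2}(\hm-\mu),G)$ is at most the right side of \eqref{main} plus
\[
C\,\E\sup_{|t-t'|\le h}|G(t)-G(t')|+C\sigma_2\Big(\frac{\log(1/h)}{ph}\Big)^{1/2}+b_n .
\]
\item[(ii)] If $s=2$, $X$ is fixed, $\sigma_2$ is bounded, $h\to0$ and $ph^2\to\infty$, then $\W_1(Z_n,G)\to0$.
\end{enumerate}
\end{corollary}

The last result concerns fields of bounded variation on a cube. It is stated for the averaged noiseless data, and passes at once to any smoother for which $\sup_t\sum_j|w_j(t)|$ is bounded.

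\begin{theorem}\label{field}
Let $X(t)=\nu([0,t])$, $t\in[0,1]^d$, where $\nu$ is a random signed measure on $[0,1]^d$ of total variation at most $B$. Let $2\le s\le\log n$. On every finite set $T\subset[0,1]^d$,
\[
\W_s\Big(n^{-1/2}\sum_{i=1}^n(X_i-\mu),\ \G(0,R)\Big)\le C\|B\|_s\,n^{1/s-1/2}\log^{d+2}n,
\]
where $C$ depends only on $d$.
\end{theorem}

\noindent\emph{Remarks.}
\begin{enumerate}
\item[(1)] The upper bounds are proved in three steps.
(i) A sum of independent centred vectors in a Euclidean unit ball is coupled with a Gaussian vector so that the error in every fixed direction is of order $\log n$ (Proposition \ref{coupling}). The martingale construction is that of Eldan, Mikulincer and Zhai \cite{EMZ}, who bound the Euclidean norm of the error. The directional bound, which comes from Lemma \ref{root}, is the main new ingredient.
(ii) Up to a remainder, $X(t)$ is written as the scalar product of a short random vector with a short deterministic one. Such factorizations are familiar in discrepancy theory \cite{MNT}.
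(iii) The remainder is controlled by a maximal inequality.

\item[(2)] Since $C$ does not depend on $s$, one may take $s=\log n$. Suppose that $B$ is bounded, the errors are uniformly sub-Gaussian and $\log(1/h)=O(\log n)$. Then \eqref{main} is $O(n^{-1/2}\log^3n)$ for paths of bounded variation, and for H\"older paths of order $\beta\ge1/2$. For $\beta<1/2$ the rate is $n^{-1/2}\min(n,1/h)^{1/2-\beta}$ up to logarithms, which equals $n^{-\beta}$ when $h\le1/n$. By Markov's inequality the coupling achieves these rates with probability at least $1-1/n$. For $s=\log n$ the example of Theorem \ref{lower} has bounded $B$, so the change at $\beta=1/2$ is real.

\item[(3)] Corollary \ref{cor}(ii) contains the convergence statements of \cite[Theorems 2.1 and 2.2]{D09}, whose further conditions serve to make $b_n\to0$. It also shows that the bounded variation case needs no special estimator.

\item[(4)] With $\nu$ a random point mass and $s=\log n$, Theorem \ref{field} gives the rate $n^{-1/2}\log^{d+2}n$ for the empirical distribution function of any law on $[0,1]^d$, uniformly in $T$. For $d\ge3$, the earlier couplings known to us lose a power of $n$.
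\end{enumerate}

\section{Simultaneous confidence bands}

We consider the bands proposed in \cite{D11}. Let $\hm_i=\sum_jw_jY_{ij}$ be the smoothed curves and set
\[
\widehat R(t,t')=\frac1n\sum_{i=1}^n\big(\hm_i(t)-\hm(t)\big)\big(\hm_i(t')-\hm(t')\big).
\]
Given the data, the process $\widehat G=n^{-1/2}\sum_ig_i(\hm_i-\hm)$, with independent standard normal $g_i$, has law $\G(0,\widehat R)$. Fix $\gamma\in(0,1)$ and let $\widehat c$ be the conditional $(1-\gamma)$-quantile of $\sup_t|\widehat G(t)|/\widehat R(t,t)^{1/2}$. The bands are
\begin{equation}\label{band}
\hm(t)\pm\widehat c\,\big(\widehat R(t,t)/n\big)^{1/2}\qquad(0\le t\le1).
\end{equation}

\begin{theorem}\label{bands}
In the setting of Theorem \ref{upper}, let the errors be identically distributed and let $ph^2\ge1$. Put $\eta_n=(1+\|B\|_s+s^{1/2}\sigma_s)\,\delta_n\log^3n$. Then
\begin{equation}\label{boot}
\big\|\W_s\big(\G(0,\widehat R),\G(0,R_n)\big)\big\|_s\le C\eta_n .
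\end{equation}
Suppose further that $X$ is fixed and satisfies (A.1), that $\inf_tR(t,t)>0$, that $\sigma_2$ is bounded and that $h\to0$. Then \eqref{band} covers $\mu$ on all of $[0,1]$ with probability
\[
1-\gamma+O\big(\eta_n^{s/(s+2)}+b_n\big).
\]
\end{theorem}

If $q\le2$ and both $B$ and the errors are bounded, the choice $s=\log n$ gives a coverage error $O(n^{-1/2}\log^{7/2}n+b_n)$. For this particular statistic, approximations over rectangles \cite{CCKK} offer another route, and we do not claim that the coverage bound is optimal. The advantage of \eqref{main} and \eqref{boot} is that they validate simulation from $\widehat G$ for all Lipschitz functionals of $Z_n$ at once.

\section{Discussion}

Theorems \ref{upper} and \ref{lower} separate two regimes. If $1/q+1/s\ge1/2$, the worst-case accuracy of the Gaussian approximation is governed by moments alone, and neither jumps nor the bandwidth affect the power of $n$. If $1/q+1/s<1/2$, the roughness of the paths matters, and smoothing improves the approximation by a power of $nh$ when $h>1/n$.

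The exact power of the logarithm remains open. Our bounds differ by $\log^3n$, and the special cases treated in \cite{KMT,Tus} have two logarithms fewer than Theorem \ref{field}. The lower bound is a worst-case statement, in which $X$ depends on $n$. We have not tried to optimize the noise term in \eqref{main}. Finally, the independence of the curves is used in Lemma \ref{root}, and functional time series would need a further argument.

\appendix
\section{Proofs}

\subsection*{Conventions and tools}

In the upper bounds $n\ge e^2$, $|\cdot|$ is the Euclidean norm, and the constant $C$ may change from line to line. The \emph{Gaussian counterpart} of a random vector is the centred Gaussian vector with the same covariance. By using conditional distributions, a coupling of $\xi$ with its counterpart extends to a coupling of any pair $(\xi,\xi')$ with its counterpart. Linear relations between centred coordinates also hold for the counterpart.

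For independent centred $\xi_i$ and $r\ge2$ we use the following inequalities, with absolute constants:
\begin{align}
\Big\|\sum\xi_i\Big\|_r&\le C\sqrt r\Big(\sum\E|\xi_i|^2\Big)^{1/2}+Cr\big\|\max_i|\xi_i|\big\|_r
&&\text{in Euclidean space},\label{ros}\\
\Big\|\sum\xi_i\Big\|_r&\le Cr\Big(\E\Big\|\sum\xi_i\Big\|+\big\|\max_i\|\xi_i\|\big\|_r\Big)
&&\text{in a normed space},\label{hj}\\
\Big\|\sum\xi_i\Big\|_r&\le C\sqrt r\Big(\sum\|\xi_i\|_r^2\Big)^{1/2}
&&\text{on the line}.\label{mz}
\end{align}
The first two are \cite[Theorem 4.1]{Pin} and \cite[Theorem 6.20]{LT}. The third follows from symmetrization and Khintchine's inequality. For a continuous real martingale started at $0$, $\|M_x\|_r\le C\sqrt r\,\|\langle M\rangle_x^{1/2}\|_r$ \cite{Dav}.

We also need \cite[Corollary 5.1]{CCK1}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and let $\mathcal F$ be a finite class of functions with envelope $F$. Suppose that, for every finitely supported probability $Q$ and every $\epsilon\in(0,1]$, the class is covered by $(A/\epsilon)^v$ balls of radius $\epsilon\|F\|_{L^2(Q)}$ in $L^2(Q)$, where $A\ge e$ and $v\ge1$. If $\max_f\|f\|_2\le\tau\le\|F\|_2$ and $L=v\log(A\|F\|_2/\tau)$, then
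\begin{equation}\label{cck}
\E\max_{f\in\mathcal F}\Big|\sum_i\big(f(\xi_i)-\E f(\xi_i)\big)\Big|
\le C\tau\sqrt{nL}+CL\big\|\max_iF(\xi_i)\big\|_2 .
\end{equation}

\subsection*{A dimension-free coupling}

\begin{lemma}\label{root}
Let $\gamma_1,\dots,\gamma_n$ be independent random vectors in the unit ball of $\mathbb R^m$. Put $A=\sum_i\gamma_i\gamma_i^\top$ and $\bar A=\E A$. For every unit vector $u$ and every $r\ge2$,
\[
\big\|(A^{1/2}-\bar A^{1/2})u\big\|_r\le C\sqrt{r\log n},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $x_\lambda=(\bar A+\lambda)^{-1}u$. The identity $\pi\sqrt y=\int_0^\infty y(y+\lambda)^{-1}\lambda^{-1/2}d\lambda$ gives
\begin{align*}
\pi(A^{1/2}-\bar A^{1/2})u
&=\int_0^\infty\lambda^{1/2}\big\{(\bar A+\lambda)^{-1}-(A+\lambda)^{-1}\big\}u\,d\lambda\\
&=\int_0^\infty\lambda^{1/2}(A+\lambda)^{-1}(A-\bar A)x_\lambda\,d\lambda .
\end{align*}
Both resolvents lie between $0$ and $\lambda^{-1}I$. By the first form of the integrand, the range $\lambda\le r$ contributes at most $2\sqrt r$. By the second, the integrand has norm at most $\lambda^{-1/2}|(A-\bar A)x_\lambda|$.

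The vector $(A-\bar A)x_\lambda$ is a sum of independent centred vectors of norm at most $2/\lambda$. Their second moments add up to at most $\sum_i\E\langle\gamma_i,x_\lambda\rangle^2=\phi(\lambda)^2$, where $\phi(\lambda)=|\bar A^{1/2}x_\lambda|$. By \eqref{ros} and Minkowski's inequality, the range $\lambda\ge r$ contributes in $L^r$ at most
\[
C\int_r^\infty\lambda^{-1/2}\big(\sqrt r\,\phi(\lambda)+r/\lambda\big)\,d\lambda
\le C\sqrt r\Big(1+\int_1^\infty\lambda^{-1/2}\phi(\lambda)\,d\lambda\Big).
\]
Diagonalizing $\bar A$ shows that $\int_0^\infty\phi^2\le1$. By Cauchy--Schwarz, the part of the last integral over $[1,n]$ is at most $\sqrt{\log n}$. Since $\bar A\le nI$, we have $\phi(\lambda)\le\sqrt n/\lambda$, and the part over $[n,\infty)$ is at most $2$.
\end{proof}

\begin{proposition}\label{coupling}
Let $V_1,\dots,V_n$ be independent centred random vectors in the unit ball of $\mathbb R^m$. Their sum can be coupled with its Gaussian counterpart $Z$ so that, for every $u\in\mathbb R^m$ and every $r\ge2$,
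\[
\Big\|\Big\langle\sum_iV_i-Z,\,u\Big\rangle\Big\|_r\le Cr\,|u|\log n,
\]
where $C$ is absolute.
\end{proposition}

\begin{proof}
We may assume that each $V_i$ has finite support. Indeed, let $V_i'$ be the conditional mean of $V_i$ given its cell in a finite partition of the ball into sets of diameter at most $1/n$. Then $|\sum_i(V_i-V_i')|\le1$. The same bound holds for the standard deviation of its counterpart in any unit direction.

\emph{Embedding.} We use binary splitting, as in \cite{Dub}. Fix $i$ and list the support of $V_i$ as $v_1,\dots,v_J$, by nonincreasing norm. For $0\le k<J$ let $y_k=\E[V_i\mid V_i\notin\{v_1,\dots,v_k\}]$, so that $y_0=0$ and $y_{J-1}=v_J$. For $1\le k<J$, strict convexity gives $y_k\ne v_k$, and $y_{k-1}$ lies on the segment $[v_k,y_k]$. Starting from $y_{k-1}$, run a standard Brownian motion along this segment. Stop if it reaches $v_k$, and go on to the next segment, if there is one, when it reaches $y_k$. The exit probabilities are determined by the mean, so the final position has the law of $V_i$.

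Doing this independently for each $i$ gives martingales $M_i(x)=\int_0^x\gamma_i\,d\beta_i$ with values in the unit ball. Here the $\beta_i$ are independent real Brownian motions, $|\gamma_i(x)|=\one\{x\le\tau_i\}$ for a stopping time $\tau_i$, and we may take $V_i=M_i(\infty)$. Since $|M_i(x)|^2-x\wedge\tau_i$ is a martingale, the conditional mean of $(\tau_i-x)_+$ given the past at time $x$ is at most $1$. Hence $\PP(\tau_i>2k)\le2^{-k}$ for integers $k\ge0$.

\emph{Coupling.} Put $A_x=\sum_i\gamma_i(x)\gamma_i(x)^\top$ and $\bar A_x=\E A_x$. Let $\Pi_x$ be the projection on the range of $A_x$, let $A_x^\dagger$ be the pseudo-inverse, and let $\Xi'$ be an independent Brownian motion in $\mathbb R^m$. By L\'evy's theorem,
\[
d\Xi=(A_x^\dagger)^{1/2}\sum_idM_i+(I-\Pi_x)\,d\Xi'
\]
defines a Brownian motion, and $\sum_idM_i=A_x^{1/2}d\Xi$. Set $Z=\int_0^\infty\bar A_x^{1/2}d\Xi$. Its integrand is deterministic, so $Z$ is Gaussian. Its covariance $\int_0^\infty\bar A_x\,dx$ is that of $\sum_iV_i$.

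\emph{Error.} Let $|u|=1$ and $x_0=2\lceil\log_2n\rceil$. For fixed $x$ the vectors $\gamma_i(x)$ are independent. The martingale inequality, Minkowski's inequality and Lemma \ref{root} give
\[
\Big\|\int_0^{x_0}\big\langle(A_x^{1/2}-\bar A_x^{1/2})u,\,d\Xi\big\rangle\Big\|_r
\le C\sqrt r\Big(\int_0^{x_0}\big\|(A_x^{1/2}-\bar A_x^{1/2})u\big\|_r^2\,dx\Big)^{1/2}\le Cr\log n .
\]
The vectors $M_i(\infty)-M_i(x_0)$ are independent, centred and of norm at most $2$, and each is nonzero with probability at most $1/n$. By \eqref{ros}, their sum has $L^r$ norm at most $Cr$. The Gaussian vector $\int_{x_0}^\infty\bar A_x^{1/2}d\Xi$ has the same covariance, of trace at most $4$, so it contributes at most $C\sqrt r$.
\end{proof}

\subsection*{From vectors to paths}

In this part $T$ is a finite subset of $[0,1]^d$, $q\ge2$, and constants depend only on $d$ and on an upper bound for $q$. We consider processes such that, for $t,t'\in T$,
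\begin{equation}\label{control}
|X(t)|\le B,\qquad |X(t)-X(t')|^q\le B^q\sum_{l=1}^d|\omega_l(t^{(l)})-\omega_l(t'^{(l)})| .
\end{equation}
Here $t^{(l)}$ is the $l$th coordinate of $t$, and the $\omega_l$ are random nondecreasing functions with values in $[0,1]$. If $d=1$ and $\|X\|_{[q]}\le B$, then \eqref{control} holds with $B^q\omega(t)$ equal to the $q$th power of the $q$-variation of $X$ on $T\cap[0,t]$.

For a probability $Q$ with $0<QB^2<\infty$, let $F_l=Q[B^2\omega_l]/QB^2$. Jensen's inequality gives
\begin{equation}\label{jensen}
Q|X(t)-X(t')|^2\le QB^2\,\Big(\sum_l|F_l(t^{(l)})-F_l(t'^{(l)})|\Big)^{2/q}.
\end{equation}
It follows that
\begin{equation}\label{entropy}
\text{$\{X(t):t\in T\}$ splits into at most $(1+d\epsilon^{-q})^d$ sets of $L^2(Q)$-diameter $\le\epsilon\|B\|_{L^2(Q)}$.}
\end{equation}

Let $\widehat R_X$ be the empirical covariance of $X_1,\dots,X_n$, with divisor $n$. With all processes restricted to $T$, define
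\[
\Delta_s(X)=\W_s\Big(n^{-1/2}\sum_i(X_i-\mu),\G(0,R)\Big)
+\big\|\W_s\big(\G(0,\widehat R_X),\G(0,R)\big)\big\|_s .
\]
By scaling, and then replacing $B$ with $\max(B,1)$, it is enough to bound $\Delta_s(X)$ when
\begin{equation}\label{norm}
B\ge1,\qquad \E B^s\le2 .
\end{equation}

\begin{lemma}\label{factor}
Assume \eqref{control} and \eqref{norm}, with $2\le s\le\log n$. Let $a\ge n^{1/s}$ and $\Lambda\ge\log n$. Suppose that $X(t)=\langle V,u_t\rangle+\rho(t)$, where $V$ is a random vector, the $u_t$ are deterministic and take at most $n^d$ values, and
\[
|V|\le a\Lambda^{1/2},\qquad |u_t|\le\Lambda^{1/2},\qquad |\rho(t)|\le2B,\qquad
\E\rho(t)^2\le Ca^2n^{-1}\log n .
\]
Then $\Delta_s(X)\le C\Lambda\,a\,n^{-1/2}\log^2n$.
\end{lemma}

\begin{proof}
Let $(V_i,\rho_i,B_i)$ be independent copies of $(V,\rho,B)$ and put $\widetilde V_i=V_i-\E V$. Take $r=\log n\ge s$. The $L^r$ norm of a maximum of $n^d$ variables is at most $e^d$ times their largest $L^r$ norm. Proposition \ref{coupling} therefore couples $\sum_i\widetilde V_i$ with its counterpart $Z$ so that
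\[
\Big\|\max_t\Big|\Big\langle\sum_i\widetilde V_i-Z,u_t\Big\rangle\Big|\Big\|_s\le C\Lambda a\log^2n .
\]
Extend the coupling to $\sum_i(\rho_i-\E\rho)$.

Where $u_t$ is constant, $\rho$ and $X$ have the same increments. So by \eqref{entropy}, the bound \eqref{cck} applies to $\{\rho(t)\}$ with $F=2B$, $A=(1+d)n$, $v=qd$ and $\tau^2=\min(Ca^2n^{-1}\log n,\|F\|_2^2)$. Here $L\le C\log n$ and $\|\max_iB_i\|_s\le(2n)^{1/s}\le2a$. Thus $\max_t|\sum_i(\rho_i(t)-\E\rho(t))|$ has mean at most $Ca\log n$. By \eqref{hj}, its $L^s$ norm is at most $Ca\log^2n$. For the Gaussian counterpart, Dudley's entropy bound and Gaussian concentration give an $L^s$ norm at most $C\tau\sqrt{n\log n}\le Ca\log n$. This bounds the first term of $\Delta_s(X)$.

For the second term, represent $n^{1/2}\G(0,\widehat R_X)$ as $\sum_i(g_i-\bar g)X_i$, where the $g_i$ are independent standard normal variables with average $\bar g$. At the point $t$ this equals
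\begin{equation}\label{three}
\Big\langle\sum_ig_i\widetilde V_i,u_t\Big\rangle-\bar g\Big\langle\sum_i\widetilde V_i,u_t\Big\rangle+\sum_i(g_i-\bar g)\rho_i(t).
\end{equation}
Write $\sum_ig_i\widetilde V_i=A^{1/2}g'$, where now $A=\sum_i\widetilde V_i\widetilde V_i^\top$ and $g'$ is a standard Gaussian vector independent of the sample. Put $Z=(\E A)^{1/2}g'$ and extend $Z$, using independent randomness, to the counterpart of $\sum_iX_i$. The latter is independent of the sample, so we have a coupling conditionally on the sample. Its remainder part was bounded above.

By Lemma \ref{root}, the first term of \eqref{three} differs from $\langle Z,u_t\rangle$ by at most $C\Lambda a\,r\sqrt{\log n}$ in $L^r$. By \eqref{mz}, the second term has $L^r$ norm at most $C\Lambda a\,r$. Maxima over $t$ again cost a factor $e^d$.

In the third term, replacing $g_i-\bar g$ with $g_i$ can only increase the $L^s$ norm of the maximum, by Jensen's inequality. The class $\{g\rho(t)\}$, with envelope $2|g|B$, obeys the same covering bound as before, and $\|\max_i|g_i|B_i\|_s\le Ca\sqrt s$. So \eqref{cck} and \eqref{hj} give the bound $Ca\log^{5/2}n\le C\Lambda a\log^2n$.
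\end{proof}

\begin{proposition}\label{paths}
Let $d=1$, $2<s\le\log n$ and $1/q+1/s\le1/2$. If $\|X\|_{[q]}\le B$, then for every finite $T$,
\[
\Delta_s(X)\le C\|B\|_s\,n^{-1/q}\log^3n .
\]
\end{proposition}

\begin{proof}
Assume \eqref{norm}. Put $\theta=1/2-1/q\ge1/s$, $a=n^\theta$, $U=B^{1/\theta}$ and $K=\lfloor\log_2n\rfloor$. Then
\[
U\ge1,\qquad \E U\le2,\qquad B^2=U^{1-2/q},\qquad a^2/n=n^{-2/q}.
\]
Let $F(t)=\E[U\omega(t)]/\E U$. For $0\le k\le K$, partition $[0,1]$ into its $2^k$ dyadic intervals, and call their nonempty preimages under $F$ in $T$ the cells of level $k$. These partitions are nested, and each cell consists of consecutive points. Let $\pi_kt$ be the smallest point of the level $k$ cell containing $t$.

The vector $V$ has one coordinate for each cell of each level. At level $0$ it is $X(\min T)\one\{U\le n\}$. For a cell $I$ of level $k\ge1$ with parent $I'$, it is
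\[
V_{k,I}=\big(X(\min I)-X(\min I')\big)\,\one\{2^kU\le n\}.
\]
Large paths are thus described at a coarser resolution. Each parent has at most one child with a nonzero coordinate, so $\sum_I|V_{k,I}|^q\le B^q$. By H\"older's inequality, the coordinates of level $k$ have Euclidean norm at most $(2^kU)^\theta\one\{2^kU\le n\}\le a$. Let $u_t$ be the indicator vector of the cells containing $t$. It takes at most $n$ values, and the norm conditions of Lemma \ref{factor} hold with $\Lambda=K+1$.

On $\{U>n\}$ we have $\rho(t)=X(t)$, and
\[
\E[\rho(t)^2;U>n]\le\E[U^{1-2/q};U>n]\le2n^{-2/q}.
\]
The rest of the space is the union of the events $E_k=\{2^kU\le n<2^{k+1}U\}$, $0\le k\le K$. On $E_k$ the sum $\langle V,u_t\rangle$ telescopes, so $\rho(t)=X(t)-X(\pi_kt)$. By \eqref{control} and Jensen's inequality,
\begin{align*}
\E[\rho(t)^2;E_k]
&\le(2^{k+1}/n)^{2/q}\,\E\big[U(\omega(t)-\omega(\pi_kt))^{2/q}\big]\\
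&\le(2^{k+1}/n)^{2/q}\,(F(t)-F(\pi_kt))^{2/q}\,\E U\le4n^{-2/q}.
\end{align*}
Hence $|\rho(t)|\le2B$ and $\E\rho(t)^2\le Ca^2n^{-1}\log n$, and Lemma \ref{factor} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{field}]
Assume \eqref{norm} and enlarge $T$ to a product $T_1\times\dots\times T_d$. Let $\omega_l(x)=|\nu|\{y:y^{(l)}\le x\}/B$. The ratio $|X(t)-X(t')|/B$ is at most $1$ and at most the sum in \eqref{control}. So \eqref{control} holds with $q=2$.

Define $F_l$ as in \eqref{jensen}, with $Q=\PP$. Partition $T_l$ by the preimages under $F_l$ of $n$ intervals of length $1/n$. Let $\pi t$ be obtained by moving each coordinate of $t$ to the smallest point of its cell. By \eqref{jensen}, $\E(X(t)-X(\pi t))^2\le2d/n$.

On each axis these smallest points $x_1<x_2<\cdots$ define at most $n$ intervals $[0,x_1],(x_1,x_2],\dots$ Group the intervals into consecutive blocks of $2^k$, for $0\le k\le K=\lfloor\log_2n\rfloor$. Each $[0,x_i]$ is a disjoint union of at most $K+1$ blocks. Hence $[0,\pi t]$ is a disjoint union of at most $\Lambda=(K+1)^d$ products of blocks. Let $u_t$ be the indicator vector of these products.

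Put $a=n^{1/s}$ and $V=(\nu(J))_J\,\one\{B\le a\}$, where $J$ runs over all products of blocks. The products with given levels $(k_1,\dots,k_d)$ are disjoint, so $|V|^2\le\Lambda a^2$. Also $\langle V,u_t\rangle=X(\pi t)\one\{B\le a\}$. Therefore $|\rho(t)|\le2B$ and
\[
\E\rho(t)^2\le2d/n+2a^{2-s}\le Ca^2/n .
\]
Lemma \ref{factor} gives the result.
\end{proof}

\subsection*{Smoothing and noise}

Write $Sf=\sum_jw_jf(t_j)$. Partition $[0,1]$ into $\lceil1/h\rceil$ intervals of equal length, called windows.

\begin{lemma}\label{smooth}
Assume (B.2) and (B.3).
\begin{enumerate}
\item[(a)] For $q,q'\ge1$, $\|Sf\|_{[q']}\le Ch^{-(1/q'-1/q)_+}\|f\|_{[q]}$.
\item[(b)] Let $e=\sum_jw_jd_j$, where the $d_j$ are independent and centred, $\|d_j\|_s\le\varsigma$ and $s\ge2$. Then
\[
\big\|\,\|e\|_\infty\big\|_s\le\frac{C\varsigma\sqrt s}{(ph^{1+2/s})^{1/2}},\qquad
\big\|\,\|e\|_{[2]}\big\|_s\le\frac{C\varsigma\sqrt s}{(ph^2)^{1/2}} .
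\]
If the $d_j$ are Gaussian with variances at most $\varsigma^2$, then $\E\|e\|_\infty\le C\varsigma\{\log(1/h)/(ph)\}^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat $q'\le q$. Clearly $\|Sf\|_\infty\le C\|f\|_\infty$. Since the weights sum to one, for $u<v$,
\[
|Sf(v)-Sf(u)|\le C\min\{1,(v-u)/h\}\,\osc\big(f;[u-h,v+h]\cap[0,1]\big),
\]
where $\osc$ denotes the oscillation. Consider any partition $u_0<\dots<u_k$. It has at most $1/h$ intervals longer than $h$, and their $h$-enlargements have bounded overlap. Group the other intervals by the window containing their left end; each group has total length at most $2h$. Thus
\[
\sum_l|Sf(u_l)-Sf(u_{l-1})|^{q'}\le C^{q'}\sum_J\osc(f;J)^{q'}
\]
for a family of at most $C/h$ intervals $J$ with bounded overlap. This family splits into a bounded number of families of disjoint intervals, so $\sum_J\osc(f;J)^q\le C\|f\|_{[q]}^q$. H\"older's inequality concludes.

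(b) For a window $I$ with centre $c_I$, let $N_I=|e(c_I)|+\int_I|e'|$. This bounds both the supremum of $|e|$ and the variation of $e$ on $I$. At most $Cph$ weights are nonzero on $I$, so \eqref{mz} and (B.3) give $\|N_I\|_s\le C\varsigma\sqrt{s/(ph)}$.

The first bound follows from $\|e\|_\infty^s\le\sum_IN_I^s$. For the second, an increment joining different windows $I$ and $I'$ is at most $N_I+N_{I'}$, and a window contains an endpoint of at most two such increments of a partition. Hence $\|e\|_{[2]}^2\le C\sum_IN_I^2$, and we apply Minkowski's inequality in $L^{s/2}$. In the Gaussian case $\|N_I\|_r\le C\varsigma\sqrt{r/(ph)}$ for every $r\ge2$, and we take $r=2\log(1/h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The signal and the noise are independent, so we couple them separately.

Define $q_s$ by $1/q_s=1/2-1/s$. Let $q^*=q$ if both $q>q_s$ and $h<1/n$, and let $q^*=q_s$ otherwise. Then $q^*$ is bounded in terms of $q$ and $s_0$, we have $1/q^*+1/s\le1/2$, and
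\begin{equation}\label{qstar}
\delta_n=n^{-1/q^*}h^{-(1/q^*-1/q)_+}.
\end{equation}
The span of $w_1,\dots,w_p$ is finite-dimensional, so there is a finite $T$ such that $\|f\|_\infty\le2\max_T|f|$ on this span. Apply Proposition \ref{paths} on $T$ to $S(X-\mu)$, with exponent $q^*$. Lemma \ref{smooth}(a) and \eqref{qstar} give the first term of \eqref{main}.

For the noise, fix $j$ and let $a=\sigma_sn^{1/s}$. Split $\varepsilon_{ij}$ into the centred versions of $\varepsilon_{ij}\one\{|\varepsilon_{ij}|\le a\}$ and $\varepsilon_{ij}\one\{|\varepsilon_{ij}|>a\}$. Proposition \ref{coupling} couples the sum over $i$ of the first parts with $L^s$ error at most $Csa\log n$. The second parts have total variance at most $a^2$, and their maximum has $L^s$ norm at most $2a$. Their sum, by \eqref{ros}, and its counterpart have $L^s$ norms at most $Csa$.

So $n^{-1/2}\sum_i\varepsilon_{ij}$ differs from its counterpart by a centred variable $d_j$ with
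\[
\|d_j\|_s\le C\sigma_sn^{1/s-1/2}\log^2n .
\]
Perform these couplings independently over $j$ and apply Lemma \ref{smooth}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The bound \eqref{entropy} applies to $X-\mu$ with exponent $\max(q,2)$, uniformly in $T$. Dudley's theorem and (A.1) give a continuous version of $G$. Realize $\G(0,R_n)$ as $SG+e$, with $e$ the counterpart of the noise. Then (i) follows from Theorem \ref{upper}, the Gaussian case of Lemma \ref{smooth}(b), and
\[
\|SG-G\|_\infty\le C\sup_{|t-t'|\le h}|G(t)-G(t')|.
\]

For (ii), the noise part of $Z_n$ is negligible by Lemma \ref{smooth}(b) with $s=2$. Split $X-\mu$ according to whether $B\le b$ or $B>b$, and centre both parts. For fixed $b$, Theorem \ref{upper} with $s=3$ couples the smoothed first part with an error tending to $0$. For the second part, use \eqref{entropy} with the envelope $F=B\one\{B>b\}$. By \eqref{cck} with $\tau=\|F\|_2$ and by Dudley's bound, its normalized sum and the counterpart have expected maxima over the design at most $C\|F\|_2$. Letting $n\to\infty$ and then $b\to\infty$ gives $\W_1(Z_n,SG)\to0$. Finally, $\E\|SG-G\|_\infty\to0$.
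\end{proof}

\subsection*{The lower bound}

\begin{proof}[Proof of Theorem \ref{lower}]
If $1/q+1/s\ge1/2$, let $M=1$. Otherwise let $M$ be the largest power of two not exceeding $\min(n,1/(4h))$. For $1\le l\le M$, let $\varphi_l$ be the trapezoidal function supported on $[(l-1)/M,l/M]$ and equal to $1$ on the middle half of this interval. Let $c_l$ be the centre of the interval.

Take an $M\times M$ Hadamard matrix, that is, a matrix with entries $\pm1$ and orthogonal rows. Let $\xi$ be a uniformly chosen row, multiplied by an independent random sign. Then $\E\xi=0$ and $\E\xi\xi^\top=I$. Let $\zeta$ be an independent Bernoulli variable with mean $M/(4n)$, and put
\[
B=(4n/M)^{1/s}\zeta,\qquad X=\frac B5\,M^{-1/q}\sum_{l=1}^M\xi_l\varphi_l .
\]
We have $\|B\|_s=1$, $\|X\|_\infty\le B/5$ and
\[
|X(t)-X(t')|\le\frac B5M^{-1/q}\min(2,4M|t-t'|)\le\frac{4B}5|t-t'|^{1/q}.
\]
So $X$ has the required properties.

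Since $h\le1/(4M)$, we have $SX(c_l)=X(c_l)$. At the points $c_l$, both $\G(0,R_n)$ and $\G(0,R)$ therefore have the law of $\varsigma g$, where $g$ is standard Gaussian in $\mathbb R^M$ and
\[
\varsigma=\tfrac15(4n/M)^{1/s-1/2}M^{-1/q}\ge\delta_n/30 .
\]
Let $z=(Z_n(c_l)/\varsigma)_{l\le M}$ and take any coupling of $z$ and $g$. Express both in the orthonormal basis given by the rows of the matrix. The number of nonzero coordinates of $z$ is at most $\sum_i\zeta_i$, which has mean $M/4$. Each coordinate of $g$ exceeds $1/2$ in absolute value with probability greater than $0.6$. So the number $N$ of coordinates at which $z$ vanishes and $g$ exceeds $1/2$ in absolute value satisfies $\E N\ge M/3$. Returning to the original basis,
\[
\max_l|z_l-g_l|\ge M^{-1/2}|z-g|\ge\tfrac12(N/M)^{1/2}\ge N/(2M).
\]
Both distances are thus at least $\varsigma/6\ge\delta_n/200$.
\end{proof}

\subsection*{The bands}

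\begin{proof}[Proof of Theorem \ref{bands}]
The processes $\hm_i-\E\hm=S(X_i-\mu)+\sum_jw_j\varepsilon_{ij}$ are i.i.d. By Lemma \ref{smooth}, and since $q^*\ge2$ and $ph^2\ge1$, their $[q^*]$-norm has $L^s$ norm at most
\[
Ch^{-(1/q^*-1/q)_+}\|B\|_s+Cs^{1/2}\sigma_s .
\]
Proposition \ref{paths}, on the set $T$ used for Theorem \ref{upper}, and \eqref{qstar} give \eqref{boot}.

For the coverage, constants may also depend on $X$, $\gamma$ and the bound on $\sigma_2$. Let $G_n=\G(0,R_n)$, $v_n(t)=R_n(t,t)^{1/2}$ and $\widehat v(t)=\widehat R(t,t)^{1/2}$. By (A.1), $v_n$ is bounded away from $0$ for large $n$. By the proof of Corollary \ref{cor}, $\E\|G_n\|_\infty$ is bounded.

A continuous centred Gaussian process $Z$ with unit variance satisfies
\[
\PP\big(|\,\|Z\|_\infty-z|\le\epsilon\big)\le4\epsilon\,(1+\E\|Z\|_\infty)
\]
for all $z$ and $\epsilon>0$ \cite[Corollary 2.1]{CCK2}. So the distribution function $H$ of $\|G_n/v_n\|_\infty$ is Lipschitz, uniformly in $n$. Also $H(z_0)\ge1-\gamma/2$ for some fixed $z_0$.

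Put $x=\eta_n^{s/(s+2)}$; we may assume that $x+b_n$ is small. Let $D=\W_s(\G(0,\widehat R),G_n)$, and choose $C_1$ so that both $\|D\|_s$ and $\W_s(Z_n,G_n)$ are at most $C_1\eta_n$. By Markov's inequality, the event $E=\{D\le C_1x^{1+1/s}\}$ has probability at least $1-x$. On $E$ we have $\|\widehat v-v_n\|_\infty\le D\le C_1x$, by the triangle inequality in $L^2$. On $E$, moreover, $\widehat G$ and $G_n$ can be coupled within distance $C_1x$ with conditional probability at least $1-x$. Similarly, $n^{1/2}(\hm-\mu)$ and $G_n$ can be coupled within distance $C_1x+b_n$ with probability at least $1-x$. Hence, for $0\le z\le z_0$,
\begin{align*}
\big|\PP(\|\widehat G/\widehat v\|_\infty\le z\mid\text{data})-H(z)\big|&\le C_2x\quad\text{on }E,\\
\big|\PP(n^{1/2}\|(\hm-\mu)/\widehat v\|_\infty\le z)-H(z)\big|&\le C_2(x+b_n).
\end{align*}
Choose $z_\pm\le z_0$ with $H(z_\pm)=1-\gamma\pm2C_2x$. The first line gives $z_-\le\widehat c\le z_+$ on $E$. The second, applied at $z_\pm$, gives the result.
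\end{proof}

\end{document}
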